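# Dependence Projected Clustering: Sharp Thresholds for Recovering Latent Classes from Local Dependence Alone

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies the exact recovery of latent classes that differ only in how their responses depend on one another. We work with the binary Latent Class Model (LCM, Goodman, 1974) as the number of subjects $n$ and the number of items $J$ both grow. Subject $i$ has a fixed unknown label $z_i\in[K]$ and a response vector $\mathbf R_i\in\{0,1\}^J$. Subjects are independent, and we write $X_{i,j}=2R_{i,j}-1$.

The manuscript *Covariance Projected Spectral Method* (cited as CPSM) lists among its examples the Ising-type LCM

$$\mathbb P[\mathbf R_i=\mathbf y\mid z_i=k]\propto\exp\big((2\mathbf y-\mathbf 1)^\top\mathbf A_k(2\mathbf y-\mathbf 1)+\boldsymbol\beta^\top\mathbf y\big).\tag{1}$$

The class enters (1) only through the interaction matrix. The clustering guarantees in CPSM rest on a separation between class means, and when $\boldsymbol\beta=0$ every class has mean $(1/2,\dots,1/2)$. We therefore ask:

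*How many subjects are needed to recover the classes from local dependence alone, when it is not known which items are dependent?*

One might expect that the dependent items must be found first. We show that this is unnecessary, and we locate the threshold.

Throughout, every item has success probability $1/2$ in every class. The items are partitioned into unknown blocks of size at most $d$. Given the class, the blocks are independent and the law within a block is otherwise arbitrary. For a pair $e=\{j,j'\}$, let $\rho_k(e)$ be the correlation of items $j,j'$ in class $k$. Two special cases will be solved sharply.

1. **Paired LCM.** The blocks are singletons and the edges of an unknown matching $M$, and $\rho_k(e)=\rho_k\mathbf 1\{e\in M\}$ with $|\rho_k|\le 1/2$. This is (1) with $\boldsymbol\beta=0$ and $\mathbf A_k$ equal to $\frac12\operatorname{artanh}(\rho_k)$ times the adjacency matrix of $M$. For fixed $\alpha\in(0,1)$, let $\mathcal M_\alpha$ be the set of matchings covering at least $\alpha J$ items.

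2. **Symmetric Paired LCM.** Here $z_i\in\{\pm1\}$, and the pairs of subject $i$ have correlation $\rho z_i$. If the two classes have equal size, the pooled items are uncorrelated.

## 2 Contributions

1. **Exact Recovery without Mean Separation.** We give a method and an exact recovery guarantee for arbitrary dependence within blocks (Theorem 1).

2. **Effective Number of Items and Phase Diagram.** In the paired LCM, not knowing the pairs replaces $J$ by an explicit quantity $J_{\rm eff}$ (Theorem 2). This gives the recovery boundary with its leading constant (Corollary 1). In part of the phase diagram all labels can be recovered although not one dependent pair can be named.

3. **Row-wise Expansion of the Likelihood.** The likelihood integrated over all matchings has a quadratic expansion in each subject's correlation, accurate enough for polynomially small error probabilities (Theorem 3).

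4. **Sharp Thresholds and Minimax Risk.** Our main result, Theorem 4, concerns the symmetric model with any $J\ge n^{3/2+\epsilon}$. The problem is governed by the limit $\lambda$ of $\alpha^2(1+\rho^2)^n/n$, which does not involve $J$. For $\lambda<4\log2$, nothing beats random guessing. For $\lambda>4\log 2$, the minimax risk is $n^{-\lambda/4+o(1)}$. The exact recovery threshold is $\lambda=4$.

These are statistical limits. Except in Corollary 1(4), our estimators use exhaustive search, and we do not claim that the limits are attainable in polynomial time.

## 3 Dependence Projected Clustering

### 3.1 Notations

The integers $K\ge 2$ and $d$ are fixed, and $\pi_k$ is the sample proportion of class $k$. Sums over $e$ run over unordered pairs of items. An array $A=(A_e)$ is identified with a symmetric matrix with zero diagonal, and $\|A\|^2=\sum_eA_e^2$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Constants $c,C$ and those hidden in $\lesssim$ do not depend on $n$ or $J$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$.

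For $e=\{j,j'\}$ define $W_e\in\{\pm1\}^n$ by $W_{e,i}=X_{i,j}X_{i,j'}$. Let $\mathsf E$ denote the average over a uniform $w\in\{\pm1\}^n$. For $r\in[-\frac12,\frac12]^n$ put

$$L_r(w)=\prod_i(1+r_iw_i),\qquad \chi(r)=\mathsf EL_r^2=\prod_i(1+r_i^2),\qquad J_{\rm eff}(r)=\mathsf E[L_r\,(L_r\wedge J)].\tag{2}$$

In the paired LCM with $r_i=\rho_{z_i}$, the vector $W_e$ has density $L_r$ if $e\in M$ and is uniform otherwise. We write $r_T$ for $r$ with the coordinates outside $T$ set to zero.

### 3.2 The Method

CPSM projects each subject onto the estimated span of the class means. We instead project the subject's pairwise products onto weighted graphs built from other subjects. Each graph comes from a guess $u$ of those subjects' correlations, and held-out subjects decide which guesses are useful.

The guesses form a dictionary $\mathcal D$, a subset of the grid $\mathcal D_0=([-\frac12,\frac12]\cap n^{-2}\mathbb Z)^n$.

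**Algorithm 1: Dependence Projected Clustering**

**Input:** Data $\mathbf X$, number of classes $K$, dictionary $\mathcal D$ (by default $\mathcal D_0$).
**Output:** A partition of the subjects.

1. Split $[n]$ at random into $\lceil\log n\rceil$ nearly equal folds. For each pair $i\ne i'$, take a union $H$ of two folds containing both, put $T=H^c$, and perform steps 2–4.
2. For $u\in\mathcal D$ and $v\in H$, compute
$$G_e(u)=L_{u_T}(W_e)\wedge J,\qquad Y_v(u)=\sum_eG_e(u)W_{e,v}\big/\|G(u)\|.$$
For $\mathbf u\in\mathcal D^p$ with $p=\binom K2$, collect the $p$ projections in $Y_v(\mathbf u)\in\mathbb R^p$.
3. Choose the projection that is worst described by $K-1$ clusters:
$$\widehat{\mathbf u}\in\arg\max_{\mathbf u\in\mathcal D^p}\ \min_{c_1,\dots,c_{K-1}\in\mathbb R^p}\sum_{v\in H\setminus\{i,i'\}}\min_a\|Y_v(\mathbf u)-c_a\|_{\ell_1}.\tag{3}$$
4. Link $i$ and $i'$ if $\|Y_i(\widehat{\mathbf u})-Y_{i'}(\widehat{\mathbf u})\|_{\ell_1}\le\log^2n$.
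5. Return the connected components.

## 4 Exact Recovery Guarantees and Lower Bounds

With $T$ ranging over the sets with $|T^c|\le3n/\log n$, define

$$\mathbf{SNR}=\min_T\min_{k\ne l}\max_{u\in\mathcal D}\frac{\big|\sum_e(\rho_k(e)-\rho_l(e))\,\mathbb EG_e(u)\big|}{\big(\sum_e\mathbb EG_e(u)^2\big)^{1/2}}.\tag{4}$$

**Theorem 1.** *Assume $\min_k\pi_k\gtrsim1$ and $\mathbf{SNR}/\log^3n\to\infty$. Then Algorithm 1 recovers the latent classes exactly with probability $1-o(1)$.*

The proof is in Appendix A.

### 4.1 The Effective Number of Items

For lower bounds we draw $M$ from the monomer–dimer distribution (Heilmann and Lieb, 1972) on all matchings of $[J]$:

$$\nu_\alpha(M)\propto\omega^{|M|},\qquad\omega=\frac{\alpha}{(1-\alpha)^2J}.$$

Let $\mathbb P_r$ be the law of $(M,\mathbf X)$ when $M\sim\nu_\alpha$ and subject $i$ has correlation $r_i$. The density of $\mathbf X$ relative to the uniform law is

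$$\Lambda_r=\sum_M\nu_\alpha(M)\prod_{e\in M}L_r(W_e).\tag{5}$$

By Lemma 4, $\nu_{\alpha'}(\mathcal M_\alpha)\ge1-Ce^{-cJ}$ for every $\alpha'\in(\alpha,1)$. Lower bounds under these priors therefore give minimax lower bounds over $\mathcal M_\alpha$, on letting $\alpha'\downarrow\alpha$.

**Theorem 2.** *In the paired LCM, let $r_i=\rho_{z_i}$ and $\delta=\min_{k\ne l}|\rho_k-\rho_l|$.*

1. *Assume $M\in\mathcal M_\alpha$, $\min_k\pi_k\gtrsim1$ and $\max_k\rho_k^2\lesssim\log n/n$. If $\delta^2J_{\rm eff}(r)/\log^6n\to\infty$, then Algorithm 1 achieves exact recovery with probability $1-o(1)$.*
2. *If $r'$ is obtained by moving one subject from class $k$ to class $l$, then the laws of $\mathbf X$ satisfy*
$$\mathrm{TV}(\mathbb P_r,\mathbb P_{r'})\lesssim|\rho_k-\rho_l|\sqrt{J_{\rm eff}(r)}.\tag{6}$$

With known pairs the squared separation would be of order $\delta^2J$. Theorem 2 shows that with unknown pairs it is $\delta^2J_{\rm eff}$, up to logarithmic factors.

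**Corollary 1.** *Let $\rho_k=c_k\sqrt{\log n/n}$ for distinct constants $c_k$. Suppose that the $\pi_k$ have positive limits and $\log J/\log n\to b\in(1,\infty]$. Put $a=\lim\sum_k\pi_kc_k^2$ and*

$$a^*(b)=\begin{cases}2\big(\sqrt{2b-1}-\sqrt{b-1}\big)^2,&1<b<3/2,\\ 1,&b\ge3/2.\end{cases}\tag{7}$$

1. *If $a>a^*(b)$, Algorithm 1 achieves exact recovery with probability $1-o(1)$, uniformly over $\mathcal M_\alpha$.*
2. *If $a<a^*(b)$, the distance in (6) tends to zero. Thus no label can be predicted better than by guessing, even when all other labels are revealed.*
3. *Suppose all labels are revealed. If $a<2b$, every estimated matching satisfies $\mathbb E_r|\widehat M\cap M|=o(J)$. If $a<b/3$, every estimated pair satisfies $\mathbb P_r(\widehat e\in M)\to0$.*
4. *If $\lim(\sum_k\pi_kc_k)^2>a^*(b)$, the conclusion of part 1 holds with $\mathcal D$ restricted to constant vectors. The algorithm then runs in time polynomial in $n$ and $J$.*

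The proofs are in Appendix B.

**Remark.** CPSM, Zhang and Zhou (2022), and the main guarantees of Huang and Gu (2025) require separated means. Lee and Gu (2026) allow unknown blocks. They first cluster through the means and then find the blocks, which requires correlations of order at least $\sqrt{\log J/n}$. Corollary 1 needs no mean separation, and its requirement does not grow with $J$.

One could also treat the $\binom J2$ products as unstructured features. For correlations and correlation gaps of order $\rho$, the optimal Gaussian condition of Ndaoud (2022) would then read $n\gtrsim\rho^{-4}\log n$. Here $n$ of order $\rho^{-2}\log n$ suffices.

**Remark.** Two-branch boundaries such as (7), and the possibility of classifying without selecting features, are known for rare and weak Gaussian mean shifts (Jin, 2009; Jin, Ke and Wang, 2017). Those results assume independent features. Our $\binom J2$ features are functions of only $J$ bits per subject.

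## 5 Row-wise Expansion of the Likelihood

We now look inside the critical window of Corollary 1 for $b>3/2$.

**Condition 1.** *For fixed $\alpha\in(0,1)$ and $\epsilon\in(0,1]$, we have $J\ge n^{3/2+\epsilon}$ and $\alpha^2(1+\rho^2)^n/n\to\lambda\in(0,\infty)$.*

There is no upper bound on $J$. The condition implies $n\rho^2=\log(\lambda n/\alpha^2)+o(1)$. We set $\kappa=\epsilon^2/20$ and $B=J^{1-\kappa}$.

**Theorem 3.** *Assume Condition 1 and fix $\tau\in(0,1)$. Let $r\in[-\rho,\rho]^n$, let $i\in H\subset[n]$ with $|H|\le n^{1-\tau}$, and put $T=H^c$. Define*

$$g=L_{r_T}\mathbf 1\{L_{r_T}\le B\},\qquad Y_i=\frac\alpha J\sum_eg(W_e)W_{e,i},\qquad\sigma^2=\frac{\alpha^2}2\chi(r_T).$$

*Let $r(s)$ be $r$ with its $i$th coordinate replaced by $s$. There is $c>0$ such that, uniformly in $r,H,i$,*

$$\sup_{|s|\le\rho}\Big|\log\frac{\Lambda_{r(s)}}{\Lambda_{r(0)}}-sY_i+\frac{s^2\sigma^2}2\Big|\le n^{-c}\quad\text{w.o.p. under }\mathbb P_r,\tag{8}$$

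$$\mathbb E_r|Y_i-r_i\sigma^2|\lesssim\sigma+n^{1/2-c}.\tag{9}$$

The proof is in Appendix C.

Although (5) is a sum over all matchings, a single projection $Y_i$ carries asymptotically all the information about subject $i$.

## 6 Sharp Thresholds for the Symmetric Paired LCM

### 6.1 Algorithm

The weights in Theorem 3 depend on the unknown labels. The next algorithm learns them.

**Algorithm 2: Likelihood-weighted Dependence Projection**

**Input:** Data $\mathbf X$, correlation level $\rho$, truncation level $B$.
**Output:** $\widehat z\in\{\pm1\}^n$.

Split $[n]$ into $\lceil\log^2n\rceil$ nearly equal folds. For each fold $H$, list $T=H^c$ as $i_1<\dots<i_m$ and perform the following steps.

1. For $v\in\{\pm1\}^T$, put $G^0_e=1$ and
$$G_e^t=G_e^{t-1}+\rho\,v_{i_t}W_{e,i_t}\,G_e^{t-1}\mathbf 1\{G_e^{t-1}\le B\},\qquad G(v)=G^m.\tag{10}$$
2. Call $v$ *admissible* if, for every $t\le m$,
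$$\max_j\sum_{j'}G^t_{jj'}\le3J,\qquad\|G^t\|^2\le\Big(1+\frac1{\log n}\Big)\binom J2(1+\rho^2)^t.\tag{11}$$
3. Let $\widehat v$ maximize $\sum_eG_e(v)$ over admissible $v$. If there is none, choose $\widehat v$ arbitrarily.
4. For $i\in H$, set $\widehat z_i=\operatorname{sign}\sum_eG_e(\widehat v)W_{e,i}$.

Let $l(\widehat z,z)=\frac12(1-|\langle\widehat z,z\rangle|/n)$ be the misclustering rate, and define the minimax risk
$$\mathcal R_n=\inf_{\widehat z}\sup_{z\in\{\pm1\}^n,\,M\in\mathcal M_\alpha}\mathbb E\,l(\widehat z,z).$$

**Theorem 4.** *Consider the symmetric paired LCM under Condition 1.*

1. *If $\lambda<4\log2$, then $\mathcal R_n\to1/2$.*
2. *If $\lambda>4\log2$, then $\mathcal R_n=n^{-\lambda/4+o(1)}$, and Algorithm 2 attains this rate.*
3. *If $\lambda>4$, Algorithm 2 achieves exact recovery with probability $1-o(1)$, uniformly in $z$ and $M\in\mathcal M_\alpha$. If $\lambda<4$, every estimator satisfies $\inf_{z,M}\mathbb P(l(\widehat z,z)=0)\to0$.*

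The proof is in Appendix D.

**Remark.** The exact recovery threshold is $n\rho^2=\log(4n/\alpha^2)+o(1)$, so the additive constant is determined as well as the leading one. As $\lambda$ crosses $4\log2$, the risk falls directly from $1/2$ to about $n^{-\log2}$. With known pairs, the error would be at most $\exp(-cJ\rho^2)$ throughout this window.

**Remark.** The closest results concern *broken samples*, in which paired observations have been shuffled. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) showed that detecting a known dependence is governed by the $\chi^2$-information, which here is $\chi(r)-1$, together with the maximal correlation.

For shuffled regression with $N$ observations, Gong, Wu and Xu (2026) proved an all-or-nothing transition for the coefficient vector in a regime where the matching is unrecoverable. They locate it up to a constant factor, in dimension $o(\log N/\log\log N)$. In our model the items are the shuffled observations and $n$ is the dimension. Theorem 4 allows dimension almost $J^{2/3}$ and gives exact constants, the error exponent and a second transition.

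# Appendices

We use the inequalities of Hoeffding, Bernstein, Doob and Paley–Zygmund. We also use Bonami's inequality: a polynomial $P$ of degree two in independent uniform signs satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Lemmas 1–4 are in Appendix E.

## A Proof of Theorem 1

With probability $1-o(1)$, every fold contains at least $cn/\log n$ members of every class. Condition on such folds and fix one of the $O(\log^2n)$ sets $H$. Put

$$\mu_k(u)=\sum_eG_e(u)\rho_k(e)\big/\|G(u)\|,\qquad\triangle(\mathbf u)=\min_{k\ne l}\|\mu_k(\mathbf u)-\mu_l(\mathbf u)\|_{\ell_1}.$$

**A good projection exists.** Fix $k\ne l$ and the maximizer $u$ in (4). Write $N=\sum_e(\rho_k(e)-\rho_l(e))G_e(u)$ and $V^2=\mathbb E\|G(u)\|^2$. Only pairs within a block contribute to $N$, and blocks are independent. Hence $\operatorname{Var}N\le2d^2V^2$.

Take $t=(\mathbf{SNR}/\log n)^{1/2}$. Except with probability $O(t^{-2})=o(\log^{-2}n)$, we have $|N-\mathbb EN|\le tV$ and $\|G(u)\|\le tV$. In that case $|\mu_k(u)-\mu_l(u)|\ge\mathbf{SNR}/t-1$. Collecting one $u$ for each pair of classes gives $\mathbf u^*$ with $\triangle(\mathbf u^*)/\log^2n\to\infty$. With probability $1-o(1)$ this holds for all $H$ at once.

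**The selected projection is good.** Condition on the rows in $T$. The errors $\varepsilon_v(\mathbf u)=\|Y_v(\mathbf u)-\mu_{z_v}(\mathbf u)\|_{\ell_1}$, $v\in H$, are independent. Lemma 1(a) gives $\mathbb Ee^{c\varepsilon_v(\mathbf u)}\le2$. Since $\log|\mathcal D^p|\lesssim n\log n$, a union bound shows that w.o.p.

$$\max_{\mathbf u}\sum_{v\in H}\varepsilon_v(\mathbf u)\le Cn\log n.$$

Replacing each $Y_v$ by $\mu_{z_v}$ therefore changes the objective in (3) by at most $Cn\log n$.

The resulting objective is at most $|H|\triangle(\mathbf u)$, by merging the two closest classes. It is at least $(cn/\log n-2)\triangle(\mathbf u)$, because two of the $K$ means share a nearest center. Consequently
$$\triangle(\widehat{\mathbf u})\ge c'\triangle(\mathbf u^*)-C'\log^2n,$$
and so $\triangle(\widehat{\mathbf u})/\log^2n\to\infty$.

**All links are correct.** The choice $\widehat{\mathbf u}$ does not use rows $i,i'$. Thus $\varepsilon_i(\widehat{\mathbf u})$ and $\varepsilon_{i'}(\widehat{\mathbf u})$ are at most $\frac12\log^2n$ w.o.p. A union bound over pairs completes the proof. □

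## B Proofs for Section 4.1

**Proof of Theorem 2(1).** Let $u\in\mathcal D_0$ be nearest to $r$. Then $L_{u_T}/L_{r_T}=1+O(1/n)$ pointwise. The numerator of (4) is $\gtrsim\delta JJ_{\rm eff}(r_T)$.

We have $\mathbb EG_e^2\lesssim J_{\rm eff}(r_T)$ for $e\notin M$, and $\mathbb EG_e^2\lesssim JJ_{\rm eff}(r_T)$ for $e\in M$. So the ratio in (4) is $\gtrsim\delta J_{\rm eff}(r_T)^{1/2}$.

Finally, $xy\wedge J\le(x\wedge J)(1+y)$ gives
$$J_{\rm eff}(r)\le J_{\rm eff}(r_T)\big(1+\chi(r_{T^c})\big)\lesssim J_{\rm eff}(r_T).$$
Theorem 1 applies. □

**A score identity.** Fix $i$ and any level $B>0$. Write $s=r_i$, $L=L_{r(0)}$, $\xi_j=X_{i,j}$ and $\xi_e=W_{e,i}$. Let $U$ be the set of unmatched items. Let $\mathcal F$ be generated by $M$ and the rows other than $i$.

Call $e$ *heavy* if $L(W_e)>B$, and *light* otherwise. Put $g_0=L\mathbf 1\{L\le B\}$ and $h_e=\omega g_0(W_e)\mathbf 1\{e\subset U\}$.

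Differentiating (5) gives the score
$$\dot\ell:=\partial_s\log\Lambda_{r(s)}=\sum_e\mathbb P_r(e\in M\mid\mathbf X)\frac{\xi_e}{1+s\xi_e}.$$
By Lemma 4(b),
$$\mathbb P_r(e\in M\mid\mathbf X)=\omega L(W_e)(1+s\xi_e)\,\mathbb P_r(e\subset U\mid\mathbf X).$$
Using this for the light pairs, we obtain

$$\dot\ell=\mathbb E_r[Q+R\mid\mathbf X],\qquad Q=\sum_eh_e\xi_e,\qquad R=\sum_{e\in M\text{ heavy}}\frac{\xi_e}{1+s\xi_e}.\tag{12}$$

Given $\mathcal F$, the signs $(\xi_j)_{j\in U}$ are independent and uniform. The terms of $R$ are independent, centered and bounded by $2$.

**Proof of Theorem 2(2).** Take $B=J$ in (12). Then
$$\mathbb EQ^2\lesssim\mathsf E[L^2\mathbf 1\{L\le J\}],\qquad\mathbb ER^2\lesssim J\,\mathsf E[L\mathbf 1\{L>J\}].$$
Hence $\mathbb E_{r(s)}\dot\ell^2\lesssim J_{\rm eff}(r(0))$ for all $|s|\le1/2$. Also $J_{\rm eff}(r(0))\le4J_{\rm eff}(r)$, because $L_r\ge L/2$. The total variation distance is at most $\frac12\int\mathbb E_{r(s)}|\dot\ell|\,ds$, integrated between $\rho_k$ and $\rho_l$. This proves (6). □

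**Proof of Corollary 1.** If all coordinates of $u$ and $r$ are $O(\sqrt{\log n/n})$, Taylor expansion gives, for each fixed real $t$,

$$\mathsf E[L_rL_u^t]=\exp\Big(t\langle u,r\rangle+\tfrac12t(t-1)\langle u,u\rangle+o(1)\Big).\tag{13}$$

For $u=r$ this is $n^{at(t+1)/2+o(1)}$. Apply the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) under the density $L_r$. It shows that $\log L_r/\log n$ obeys a large deviation principle with speed $\log n$ and rate $(x-a/2)^2/(2a)$. Thus, for every real $x$ and $t\in[0,1]$,

$$n^{(x\wedge b)-(x-a/2)^2/(2a)-o(1)}\le J_{\rm eff}(r)\le J^{1-t}n^{at(t+1)/2+o(1)}.$$

Optimizing both sides yields $J_{\rm eff}(r)=n^{\phi(a)+o(1)}$, where
$$\phi(a)=\begin{cases}a,&a\le2b/3,\\ b-(b-a/2)^2/(2a),&2b/3<a<2b,\\ b,&a\ge2b.\end{cases}$$
The function $\phi$ is strictly increasing on $(0,2b)$ and equals $1$ at $a^*(b)$. Since $\delta^2=n^{-1+o(1)}$, parts 1 and 2 follow from Theorem 2.

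For part 3, let $p_e=\mathbb P_r(e\in M\mid\mathbf X)$. Lemma 4(b) gives $p_e\le1\wedge\omega L_r(W_e)$. Hence
$$\mathbb E\sum_ep_e^2=\mathbb E\sum_{e\in M}p_e\lesssim J_{\rm eff}(r),\qquad \mathbb E\sum_ep_e^3=\mathbb E\sum_{e\in M}p_e^2\lesssim\frac{\mathsf EL_r^3}J=\frac{n^{3a+o(1)}}J.$$
By Cauchy–Schwarz, $\mathbb E|\widehat M\cap M|\lesssim(JJ_{\rm eff})^{1/2}$, which is $o(J)$ for $a<2b$. Also $\mathbb P_r(\widehat e\in M)\le(\mathbb E\sum_ep_e^3)^{1/3}$, which vanishes for $a<b/3$.

For part 4, take the constant grid vector $u$ nearest to $(\sum_k\pi_k\rho_k)\mathbf 1$, and put $\bar a=\lim(\sum_k\pi_kc_k)^2$. Both $\langle u_T,r\rangle$ and $\langle u_T,u_T\rangle$ equal $(\bar a+o(1))\log n$.

For $e\in M$, the argument above gives $\mathbb EG_e=n^{\phi(\bar a)+o(1)}$, and $\mathbb EG_e^2\le J\mathbb EG_e$. For $e\notin M$,
$$\mathbb EG_e^2\le\min_{t\in[0,1]}J^{1-t}\mathsf EL_{u_T}^{1+t}\le n^{\phi(\bar a)+o(1)}.$$
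So $\mathbf{SNR}^2\ge n^{\phi(\bar a)-1-o(1)}$, and Theorem 1 applies.

The dictionary now has $O(n^2)$ elements. The centers in (3) may be taken with coordinates among those of the data, so the search is polynomial. □

## C Proof of Theorem 3

We use the notation of (12) with $B=J^{1-\kappa}$. Call a random variable *negligible* if its $L^q(\mathbb P_r)$ norm is at most $C_qn^{1/2-c}$ for every fixed $q$, with $c>0$ independent of $q$. Conditional expectations of negligible variables are negligible. Constants in this appendix may depend on $q$.

The main task is to prove that

$$\dot\ell-(Y_i-s\sigma^2)\quad\text{is negligible}.\tag{14}$$

**Step 1: the pairs in $M$.** For a function $f$ with $|f|\le B$ that does not depend on coordinate $i$, put
$$Z(f)=\frac\alpha J\sum_{e\notin M}f(W_e)\xi_e.$$
Apply Lemma 1(a) given $\mathcal F$, and then Lemma 2 to $f^2$. This gives

$$\|Z(f)\|_q\lesssim(\mathsf Ef^2)^{1/2}+1.\tag{15}$$

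Given $M$, the variables $g(W_e)\xi_e$, $e\in M$, are i.i.d. and bounded by $B$. Their second moment is $O(Bn)$. By Lemma 3, their mean is $s(\chi(r_T)-O(n^{1-5\kappa}))$. Bernstein's inequality and Lemma 4(a) give
$$\|Y_i-Z(g)-s\sigma^2\|_q\lesssim\frac{\sqrt{JBn}+B}J+\frac{\rho n}{\sqrt J}+\rho n^{1-5\kappa}.$$
So $Y_i-Z(g)-s\sigma^2$ is negligible. Together with (15), this proves (9).

Next, $\mathsf E(L-L_{r_T})^2=\chi(r(0))-\chi(r_T)\lesssim n^{1-\tau}\log n$. By Lemma 3 and (15), $Z(g-g_0)$ is negligible.

Let $N$ count the heavy edges of $M$. Given $M$ it is binomial, so Lemma 3 gives $\|N\|_q\lesssim n^{1-5\kappa}$. Thus $\|R\|_q\lesssim\|N\|_q^{1/2}$, and $R$ is negligible. Since $Y_i$ is a function of $\mathbf X$, (14) reduces to showing that $\mathbb E_r[Z(g_0)-Q\mid\mathbf X]$ is negligible.

**Step 2: removing partners.** Write $Z(g_0)=Z'+Z''$, where $Z''$ contains the pairs meeting a heavy edge of $M$. There are at most $2JN$ such pairs, and they are determined by $M$ and $(W_e)_{e\in M}$. Lemmas 1(a) and 2 give
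$$\|Z''\|_q^2\lesssim n\|N\|_q/J+1\lesssim\sqrt n.$$

In each term $\{j,j'\}$ of $Z'$, each endpoint is either unmatched or joined by a light edge to an item outside $\{j,j'\}$. Sum over the possible partners and delete their edges using Lemma 4(b). As $\alpha/J=(1-\alpha)^2\omega$, we obtain the exact identity

$$\mathbb E_r[Z'\mid\mathbf X]=(1-\alpha)^2\,\mathbb E_r\Big[\sum_eh_e\xi_e\Gamma_e\,\Big|\,\mathbf X\Big],\tag{16}$$

where
$$\Gamma_{jj'}=1+\sum_k\widetilde h_{jk}+\sum_k\widetilde h_{j'k}+\sum_{k\ne k'}\widetilde h_{jk}\widetilde h_{j'k'},\qquad\widetilde h_{jk}=h_{jk}(1+s\xi_j\xi_k),$$
and $k,k'\notin\{j,j'\}$.

**Step 3: the factor $\Gamma_e$.** Let $t_j=\sum_kh_{jk}$ and $\bar t=\max_jt_j$. Let $\Gamma^0_e$ be $\Gamma_e$ with $h$ in place of $\widetilde h$:
$$\Gamma^0_{jj'}=(1+t_j-h_{jj'})(1+t_{j'}-h_{jj'})-\sum_kh_{jk}h_{j'k}.$$

Given $M$, for $j\in U$ the sum $t_j$ has $|U|-1$ i.i.d. terms. They lie in $[0,CJ^{-\kappa}]$ and have mean $\omega(1-O(n/J))$. Bernstein's inequality, a union bound and Lemma 4(a) show that
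$$\Big\|\max_{j\in U}\Big|t_j-\frac\alpha{1-\alpha}\Big|\Big\|_q\lesssim J^{-\kappa/3}.$$
Hence
$$\Big\|\max_{e\subset U}\big|(1-\alpha)^2\Gamma_e^0-1\big|\Big\|_q\lesssim J^{-\kappa/3}.\tag{17}$$

Each term of $\sum_eh_e\xi_e(\Gamma_e-\Gamma_e^0)$ multiplies the signs $\xi_e$ along a path with two or three edges. This product equals the product of the two distinct endpoint signs. The sum is therefore $\sum_{e\subset U}h'_e\xi_e$ for an $\mathcal F$-measurable array $h'$ satisfying, with matrix powers,
$$|h'_{kl}|\le2\rho(1+\bar t)(h^2)_{kl}+\rho^2(h^3)_{kl}.$$

The operator norm of $h$ is at most $\bar t$, so $\|h'\|\le3\rho(1+\bar t)^2\|h\|$. By Lemma 2, $\|h\|$ has $L^q$ norm $O(\sqrt n)$. Bonami's inequality given $\mathcal F$, Hölder's inequality and (17) now give
$$\Big\|(1-\alpha)^2\sum_eh_e\xi_e\Gamma_e-Q\Big\|_q\lesssim(J^{-\kappa/3}+\rho)\sqrt n.$$
With (16), this proves (14).

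**Step 4: integration.** Fix $D$. By Lemma 2, w.o.p. the array $(g(W_e)\mathbf 1\{e\notin M\})$ has row sums at most $3J$ and squared norm $O(nJ^2)$. Lemma 1(b) with $\theta=\pm\rho/J$, together with Step 1, shows that the event
$$\mathcal A=\{|Y_i|\le C_D\sqrt{n\log n}\}$$
has probability $1-O(n^{-D})$ for a suitable $C_D$.

Now let $s$ vary, and put $\Psi(s)=\log\Lambda_{r(s)}-sY_i+s^2\sigma^2/2$. By (14), $\|\Psi'(s)\|_q\le C_qn^{1/2-c}$ under $\mathbb P_{r(s)}$.

Set $\eta=n^{-c/2}$. Let $I$ be the largest subinterval of $[-\rho,\rho]$ containing $r_i$ on which $|\Psi-\Psi(r_i)|\le\eta$. On $\mathcal A$ and for $s\in I$, we have $\Lambda_r\le n^{C'_D}\Lambda_{r(s)}$, where $C_D'$ does not depend on $q$.

If $I\ne[-\rho,\rho]$, then $\int_I|\Psi'|\ge\eta$. Hölder's inequality and a change of measure yield
$$\mathbb P_r(\mathcal A,\ I\ne[-\rho,\rho])\le\frac{(2\rho)^{q-1}n^{C'_D}}{\eta^q}\int_{-\rho}^\rho\mathbb E_{r(s)}|\Psi'(s)|^q\,ds\le n^{C'_D}\big(2C_q\rho\,n^{1/2-c/2}\big)^q.$$
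This is $O(n^{-D})$ for large $q$. When $I=[-\rho,\rho]$, we have $\sup_s|\Psi(s)-\Psi(0)|\le2\eta$. This proves (8) with a smaller $c$. □

## D Proof of Theorem 4

Write $\chi=(1+\rho^2)^n$.

### D.1 The upper bounds

Assume $\lambda>4\log2$. Fix $z$, $M\in\mathcal M_\alpha$ and a fold $H$. All estimates below are uniform in these choices. Since $|H|\rho^2\to0$, we have $(1+\rho^2)^m\sim\chi$. Put

$$S=|M|\chi,\qquad\Omega=J^2\chi/2,\qquad\text{so that}\quad\frac{S^2}{2\Omega}\ge\Big(\frac\lambda4-o(1)\Big)n.\tag{18}$$

Write $G_e^t=g_v^t(W_e)$, and extend $v$ by zeros on $H$. Under the uniform law, $g_v^t$ is the product martingale of $L_{\rho v}$, stopped when it exceeds $B$. Therefore
$$0\le g^t_v\le2B,\qquad\mathsf Eg^t_v=1,\qquad\mathsf E(g_v^t)^2\le(1+\rho^2)^t.$$
Lemma 3 also gives $\mathsf E(g_v^m-L_{\rho v})^2=o(\chi)$.

**The truth is admissible.** For $v=z_T$, Lemma 2 controls the row sums and the part of $\|G^t\|^2$ outside $M$. By Bernstein's inequality, the part on $M$ is w.o.p. at most
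$$2B\sum_{e\in M}G_e^t\lesssim BJ(1+\rho^2)^t.$$
Thus (11) holds w.o.p.

**The signal.** Decompose $\sum_e(G_e(v)-1)=A(v)+N(v)$ into the sums over $e\in M$ and $e\notin M$.

The variables $G_e(v)$, $e\in M$, are independent, lie in $[0,2B]$ and have mean $\mathsf E[g_v^mL_{\rho z}]\le\chi$. Their sum deviates from its mean by $S/\log n$ with probability at most $2\exp(-cnJ^\kappa/\log^2n)$. So w.o.p., simultaneously for all $v$,

$$A(v)=|M|\prod_{i\in T}(1+\rho^2v_iz_i)+o(S).\tag{19}$$

In particular $A(z_T)\sim S$. Let $\mathcal B$ be the Hamming ball of radius $n/\sqrt{\log n}$ around $z_T$. Outside $\mathcal B$, (19) gives $A(v)=o(S)$.

**The noise.** By (10), $N(v)$ is a martingale in $t$. Set its $t$th increment to zero whenever $G^{t-1}$ violates (11). This changes nothing for admissible $v$.

For $0\le x\le S$, apply Lemma 1(b) to each increment with $|\theta|=\rho x/\Omega\le\rho/J$. Since $\rho^2\sum_{t\le m}(1+\rho^2)^{t-1}\le\chi$, we obtain

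$$\mathbb P\big(v\text{ admissible},\ |N(v)|\ge x\big)\le2\exp\big(-(1-o(1))x^2/(2\Omega)\big).\tag{20}$$

Choose $\zeta<1$ with $\zeta^2\lambda/4>\log2$. By (18), (20) and a union bound, w.o.p. $|N(v)|\le\zeta S$ for all admissible $v$. Since $|\mathcal B|=e^{o(n)}$, w.o.p. $N(v)=o(S)$ uniformly over admissible $v\in\mathcal B$.

Thus $A+N$ is $(1+o(1))S$ at the truth, and at most $(\zeta+o(1))S$ at admissible points outside $\mathcal B$. It follows that $\widehat v\in\mathcal B$ and

$$\sum_{e\in M}G_e(\widehat v)=(1+o(1))S.\tag{21}$$

**Classification.** Condition on rows in $T$ for which these events hold, and let $i\in H$. By (21), $\sum_{e\in M}G_e(\widehat v)^2\lesssim BS$. Hoeffding's inequality then gives, w.o.p.,
$$z_i\sum_{e\in M}G_e(\widehat v)W_{e,i}\ge(1-o(1))\rho S.$$
For the sum over $e\notin M$, use Lemma 1(b) and (11). The result is
$$\mathbb P(\widehat z_i\ne z_i)\le\exp\Big(-(1-o(1))\frac{\rho^2S^2}{2\Omega}\Big)+O(n^{-D})\le n^{-\lambda/4+o(1)}.$$
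This is the upper bound in part 2. For $\lambda>4$, a union bound gives exact recovery.

### D.2 The lower bound in part 1

As explained in Section 4.1, it suffices from now on to take $M\sim\nu_\alpha$ and $z$ uniform. We use the truncated second moment method (see Banks et al., 2018), with Theorem 3 supplying the truncation level.

**Size of the likelihood.** Write $\log\Lambda_{\rho z}$ as the sum over $i$ of $\log(\Lambda_{\rho z_{[i]}}/\Lambda_{\rho z_{[i-1]}})$. The $i$th term involves only the first $i$ rows. Apply Theorem 3 to it with $r=\rho z_{[i]}$, $H=\{i\}$ and $\sigma_i^2=\alpha^2(1+\rho^2)^{i-1}/2$.

By (9), the total expected error from replacing each $Y_i$ by $\rho z_i\sigma_i^2$ is at most a constant times
$$\rho\sum_i(\sigma_i+n^{1/2-c})\lesssim\sqrt\chi/\rho+\rho n^{3/2-c}=o(n).$$
Hence, under $\mathbb P_{\rho z}$,

$$\log\Lambda_{\rho z}=\sum_i\rho^2\sigma_i^2/2+o_P(n)=\lambda n/4+o_P(n).\tag{22}$$

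**Second moment.** We use a cycle expansion, as do Bai and Hsing (2005). For independent $M,M'\sim\nu_\alpha$, their union consists of paths and alternating cycles, with a shared edge counted as a cycle of length two.

In $\mathbb E_0[\Lambda_{\rho z}\Lambda_{\rho z'}]$, a path contributes the factor $1$. A cycle of length $2k$ contributes
$$\prod_i\big(1+\rho^{2k}(z_iz_i')^k\big)\le1+a_k.$$
With $t=|\langle z,z'\rangle|/n$, we may take $a_1=Cn^t$ and $a_k=2n\rho^{2k}$ for $k\ge2$.

Expand the product of these upper bounds over subcollections of cycles. There are at most $J^{2k}$ alternating cycles of length $2k$. By Lemma 4(b), a given collection with $m$ edges occurs with probability at most $\omega^m$. Since $\omega J$ is constant and $n\rho^4\to0$,

$$\mathbb E_0[\Lambda_{\rho z}\Lambda_{\rho z'}]\le\exp\Big(\sum_{k\ge1}(\omega J)^{2k}a_k\Big)\le\exp(Cn^t).\tag{23}$$

Choose $\gamma\in(\lambda/4,\log2)$ and put $\widetilde\Lambda_z=\Lambda_{\rho z}\mathbf 1\{\Lambda_{\rho z}\le e^{\gamma n}\}$. For independent uniform $z,z'$, let
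$$V_n=\mathbb E_{z,z'}\big[t^2\,\mathbb E_0\widetilde\Lambda_z\widetilde\Lambda_{z'}\big].$$
For a small fixed $\eta>0$, split this expectation into three ranges.

- The range $t\le1/\log n$ contributes $O(\log^{-2}n)$, by (23).
- The range $1/\log n<t\le1-\eta$ contributes at most $2\exp(-n/(2\log^2n)+Cn^{1-\eta})$.
- The range $t>1-\eta$ contributes at most $e^{\gamma n}\mathbb P(t>1-\eta)$. This vanishes for small $\eta$, because $\gamma<\log2$.

So $V_n\to0$. For any estimator, (22) and Cauchy–Schwarz give
$$\mathbb E\frac{\langle\widehat z,z\rangle^2}{n^2}\le o(1)+\mathbb E_0\Big\langle\frac{\widehat z\widehat z^\top}n,\ \mathbb E_z\Big[\widetilde\Lambda_z\frac{zz^\top}n\Big]\Big\rangle\le o(1)+V_n^{1/2}\to0.$$
This proves part 1.

### D.3 The lower bounds in parts 2 and 3

Fix $z$, put $r=\rho z$, and take a set $H$ of size $\lfloor n^{1-\tau}\rfloor$. Let $g,Y_i,\sigma$ be as in Theorem 3. They do not change if coordinates of $r$ in $H$ are altered. Note that $\rho^2\sigma^2/2\sim(\lambda/4)\log n$.

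Define an event depending only on the rows in $T$:
$$\mathcal G=\Big\{\frac{\sigma^2}2\le\frac{\alpha^2}{J^2}\sum_eg(W_e)^2\le2\sigma^2\Big\}.$$
Given $M$, each term with $e\notin M$ has mean $(1+o(1))\chi$ and variance at most $B^2\chi$. It is correlated with at most three other such terms, namely those joining the same two blocks. The terms with $e\in M$ have total mean at most $JB\chi$. Chebyshev's and Markov's inequalities give $\mathbb P_r(\mathcal G)\to1$.

Let $\mathbb E^{(i)}$ denote expectation with $r_i$ set to zero, so that row $i$ is uniform and independent of everything else. Given the rows in $T$ and on $\mathcal G$, $Y_i$ is then centered with variance in $[\sigma^2/2,2\sigma^2]$.

By Bonami's and Hölder's inequalities, its positive and negative parts each have mean at least $c\sigma$. By the Paley–Zygmund and Chebyshev inequalities, the event
$$\mathcal A_i=\{-C_0\sigma\le z_iY_i\le-\sigma/C_0\}$$
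has conditional probability at least $1/C_0$ for an absolute constant $C_0$. Thus, on $\mathcal G$,
$$p_i:=\mathbb E^{(i)}\big[e^{\rho z_iY_i-\rho^2\sigma^2/2}\mathbf 1_{\mathcal A_i}\,\big|\,\mathbf X_T\big]=n^{-\lambda/4+o(1)}.$$
Put $F_i=\mathbf 1_{\mathcal G\cap\mathcal A_i}/p_i$.

The event in (8) holds w.o.p. both before and after $r_i$ is set to zero. So every statistic $0\le F\le n^C$ supported on $\mathcal A_i$ satisfies

$$\mathbb E_rF=(1+o(1))\,\mathbb E^{(i)}\big[Fe^{\rho z_iY_i-\rho^2\sigma^2/2}\big]+o(1).\tag{24}$$

Apply (24) once to $F_i$. For $F_iF_{i'}$, apply it successively in coordinates $i$ and $i'$. Once both correlations are zero, $Y_i$ and $Y_{i'}$ are independent given $\mathbf X_T$. Uniformly over distinct $i,i'\in H$, we obtain

$$\mathbb E_rF_i\to1,\qquad\mathbb E_rF_iF_{i'}\to1,\qquad\mathbb E_rF_i^2\le n^{\lambda/4+o(1)}.\tag{25}$$

Let $z^{(i)}$ be $z$ with label $i$ flipped. By (8), w.o.p. the occurrence of $\mathcal A_i$ implies

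$$\log\big(\Lambda_{\rho z^{(i)}}/\Lambda_{\rho z}\big)=-2\rho z_iY_i+o(1)>0.\tag{26}$$

For part 2, (25) gives $\mathbb P_r(\mathcal A_i)\ge n^{-\lambda/4-o(1)}$. By (26), the Bayes error for $z_i$ given $\mathbf X$ and all other labels is at least $n^{-\lambda/4-o(1)}$. This holds for every $i$, since $H$ was arbitrary. In particular it bounds the error of the guess $\widehat z_i\widehat z_{i'}z_{i'}$. The lower bound follows from
$$l(\widehat z,z)\ge n^{-2}\sum_{i<i'}\mathbf 1\{\widehat z_i\widehat z_{i'}\ne z_iz_{i'}\}.$$

For part 3, let $\lambda<4$ and choose $\tau<1-\lambda/4$. By (25), $|H|^{-1}\sum_{i\in H}F_i\to1$ in probability. Hence the number of events $\mathcal A_i$ that occur tends to infinity in probability.

By (26), with probability $1-o(1)$ the truth is not among the two label vectors of largest posterior probability. No estimated set $\{\widehat z,-\widehat z\}$ contains the truth with greater probability than those two vectors do. This completes the proof. □

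## E Auxiliary Lemmas

**Lemma 1.** *Let $\xi\in\{\pm1\}^J$ have uniform marginals and independent blocks of size at most $d$. Write $\xi_e=\xi_j\xi_{j'}$, and let $A$ be a fixed array.*

*(a) For $q\ge2$, $\|\sum_eA_e(\xi_e-\mathbb E\xi_e)\|_q\le C_d\,q\|A\|$.*

*(b) Suppose the nontrivial blocks are the edges of $M$, each with correlation $s$. Suppose $A\ge0$ vanishes on $M$ and has row sums at most $3J$. Then, for $|\theta|<1/(6J)$,*
$$\log\mathbb E\exp\Big(\theta\sum_eA_e\xi_e\Big)\le\frac{(1+|s|)^2}{1-6|\theta|J}\cdot\frac{\theta^2\|A\|^2}2.$$

*Proof.* (a) Hoeffding's inequality over blocks handles the pairs within blocks. For the rest, pad every block to size $d$ with items of zero weight, and select one item from each block uniformly. The sum over pairs between blocks is $d^2$ times the average of the sum over selected pairs. Selected items are independent uniform signs, so Bonami's inequality applies to each selection.

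(b) For a matched pair,
$$\mathbb Ee^{x\xi_j+y\xi_{j'}}=\cosh x\cosh y\,(1+s\tanh x\tanh y)\le e^{(1+|s|)(x^2+y^2)/2}.$$
The form is affine in each block. Replacing the blocks one at a time by independent $N(0,1+|s|)$ coordinates can therefore only increase the expectation.

For these Gaussian coordinates its logarithm is $-\frac12\sum_k\log(1-x_k)$, where the $x_k$ are the eigenvalues of $\theta(1+|s|)A$. They satisfy
$$\sum_kx_k=0,\qquad|x_k|\le6|\theta|J,\qquad\sum_kx_k^2=2\theta^2(1+|s|)^2\|A\|^2.$$
Now use $-\log(1-x)\le x+x^2/(2(1-|x|))$. □

**Lemma 2.** *In the paired model with arbitrary correlations $r_i$, condition on $M$ and $(W_e)_{e\in M}$. For a set $E$ of pairs outside $M$, a function $f\ge0$ and an integer $q\ge1$,*
$$\Big\|\sum_{e\in E}f(W_e)\Big\|_q\le|E|\,\mathsf Ef+8q^2\max f.$$
*Under Condition 1, suppose also that $f\le2B$ and $\mathsf Ef\le1$. Then w.o.p. all row sums of $(f(W_e))$ are at most $3J$, and*
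$$\sum_{e\notin M}f(W_e)^2\le\Big(1+\frac1{2\log n}\Big)\binom J2\max\{\mathsf Ef^2,1\}.$$

*Proof.* Under the conditioning, each block is determined by one uniform column, and these columns are independent. Expand the $q$th power as a sum over $(e_1,\dots,e_q)$.

If $e_t$ meets a block untouched by $e_1,\dots,e_{t-1}$, then $W_{e_t}$ is uniform and independent of the earlier vectors. At most $\binom{4q}2\le8q^2$ pairs fail this condition, and for them we bound $f$ by its maximum. Summing successively over $e_q,\dots,e_1$ proves the first claim.

For the other claims, take $q=\lfloor J^{\kappa/3}\rfloor$ and apply Markov's inequality to each row of $f$ and to the sum of $f^2$. A row contains at most one edge of $M$, which adds at most $2B$. The total failure probability is $O(Je^{-cq/\log n})$. □

**Lemma 3.** *Under Condition 1, let $r\in[-\rho,\rho]^n$ and $L^*=\max_tL_{r_{[t]}}$. Then*
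$$(J/B)\,\mathsf E\big[(L^*)^2\mathbf 1\{L^*>B\}\big]\lesssim n^{1-5\kappa}.$$
*In particular, $J\,\mathsf E[L_r\mathbf 1\{L_r>B\}]\lesssim n^{1-5\kappa}$.*

*Proof.* Doob's inequality and (13) give $\mathsf E(L^*)^{2+\epsilon}\lesssim n^{1+3\epsilon/2+\epsilon^2/2}$. The left side of the claim is at most this moment times
$$JB^{-1-\epsilon}=J^{-\epsilon+\kappa(1+\epsilon)}\le n^{-3\epsilon/2-\epsilon^2+5\kappa}.$$
Since $\epsilon^2/2=10\kappa$, the claim follows. □

**Lemma 4.** *(a) For $t\ge0$, $\nu_\alpha(||M|-\alpha J/2|>t)\le Ce^{-ct^2/J}$.*

*(b) Let $A$ be a matching with vertex set $V(A)$, and let $I$ be a set of items disjoint from $V(A)$. With $U$ the set of items unmatched in $M$,*
$$\mathbb P_r(A\subset M,\ I\subset U\mid\mathbf X)=\mathbb P_r(V(A)\cup I\subset U\mid\mathbf X)\prod_{e\in A}\omega L_r(W_e).$$
*In particular, $\nu_\alpha(A\subset M)\le\omega^{|A|}$.*

*Proof.* (a) Let $p_k=\nu_\alpha(|M|=k)$. Then $p_{k+1}/p_k=\omega\binom{J-2k}2/(k+1)$. The logarithm of this ratio is $O(1/J)$ at $k=\lfloor\alpha J/2\rfloor$, and it decreases by at least $1/J$ at each step.

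So there is a mode $k_0=\alpha J/2+O(1)$, and
$$p_{k_0\pm(t+m)}\le e^{-t(t-1)/(2J)}p_{k_0\pm m}$$
for integers $t,m\ge0$. Summing over $m$ proves the bound.

(b) Deleting $A$ is a bijection between the matchings in the two events. It divides each posterior weight by the displayed product. The last claim is the case $r=0$. □

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131:528–552.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64(7):4872–4894.

CPSM. Covariance projected spectral method: Exact recovery and hypothesis test of latent class in high dimension. Manuscript.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

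Gong, S., Wu, Y., and Xu, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. *arXiv:2611.29186*.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika*, 61(2):215–231.

Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25:190–232.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. *arXiv:2502.02580*.

Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. *arXiv:2503.14619*.

Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. *Proceedings of the National Academy of Sciences*, 106(22):8859–8864.

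Jin, J., Ke, Z. T., and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. *The Annals of Statistics*, 45(5):2151–2189.

Lee, S. and Gu, Y. (2026). Beyond local independence: High-dimensional latent class graphical models with shared block structure. *arXiv:2606.29631*.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50(4):2096–2126.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Zhang, A. Y. and Zhou, H. H. (2022). Leave-one-out singular subspace perturbation analysis for spectral clustering. *arXiv:2205.14855*.
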